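# Phase transitions in the generalization behaviour of tree networks: what input noise and output noise can do to them

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the first-order transitions of two-layer networks with non-overlapping receptive fields and a permutation-invariant Boolean output function, for Gibbs learning with equal noise levels of teacher and student. Schottky and Krey found an "interim" transition that is destroyed by input noise and survives output noise, and left open whether other machines behave alike. We prove that input noise can only shrink and split the jumps of the rescaled overlap, and that it eventually removes every interim jump. This is best possible: every finite, strictly nested family of jump patterns occurs, to any accuracy, for some machine at suitable noise levels. Output noise obeys no such rule. At finitely many given output noise levels, the number and relative positions of the jumps can be prescribed independently, for a single machine. This holds on an arbitrarily long range of loads without input noise, and for all loads if an arbitrarily small input noise is present. The examples need many hidden units. Finally, without input noise, we show that one area inequality characterizes the limiting learning curves of wide machines at loads of order $\ln K$.

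## 1 Introduction and overview

### 1.1 Introduction and basic definitions

Schottky and Krey [2], continuing [1], considered the following machine. Its $N=KM$ inputs are independent uniform signs, grouped into vectors $\xi_1,\dots,\xi_K$. The couplings satisfy $|w_k|^2=M$, and the output is
$$B(\sigma_1,\dots,\sigma_K),\qquad \sigma_k=\operatorname{sgn}(w_k\cdot\xi_k/\sqrt M).$$
Here $B:\{\pm1\}^K\to\{\pm1\}$ is nonconstant and permutation-invariant. We call such a function a *decoder*. Its *order index* $n$ is the least size of a nonempty set $S$ with Fourier coefficient $\hat B(S)\ne0$.

A teacher with uniformly random couplings labels $\lfloor\alpha N\rfloor$ examples, subject to two kinds of noise.

- *Input noise* adds an independent Gaussian variable of variance $\gamma\geq0$ to each local field. We put $\zeta=1/(1+\gamma)$.
- *Output noise* flips the answer with probability $p_f<1/2$. We put $\eta=1-2p_f$.

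The student knows $B$ and both noise levels and is drawn from the posterior. Its error $\epsilon_N(\alpha)$ is the probability of disagreeing with the teacher on a new input, with all noise switched off. The limit $N\to\infty$ is always taken first.

Let $X$ be a standard Brownian motion in $\mathbb R^K$, and define
$$m_u=E[B(\operatorname{sgn}X_1)\mid X_u],\qquad \Psi(u)=E\,\varphi(\eta m_u),$$
$$\varphi(x)=\tfrac12[(1+x)\ln(1+x)+(1-x)\ln(1-x)]=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$
With $\rho(u)=\frac2\pi\arcsin u$ we have $Em_u^2=\sum_S\hat B(S)^2\rho(u)^{|S|}$. Up to a term independent of the overlap $q$, the free energy function of [2] is
$$F_\alpha(q)=\alpha\Psi(\zeta q)-I(q),\qquad I(q)=-\tfrac12[q+\ln(1-q)],\qquad 0\le q<1 .$$

**Proposition 1.** *If $\alpha>0$ and $F_\alpha$ has a unique maximizer $q$, then $\epsilon_N(\alpha)\to\epsilon(q):=\frac12(1-Em_q^2)$.*

Let $q_-(\alpha)$ and $q_+(\alpha)$ be the smallest and largest maximizers. The function $\Psi$ is bounded and strictly increasing, so $q_+(\alpha)\le q_-(\alpha')$ for $\alpha<\alpha'$, and the intervals $[q_-,q_+]$ cover $[0,1)$.

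A nonempty interval $(q_-(\alpha),q_+(\alpha))$ is called a *jump*. Since $\epsilon(q)$ is continuous and strictly decreasing, the jumps are exactly the discontinuities of the learning curve. Following [2], a jump is of *Aha* type if $q_-=0$, and *interim* otherwise. If $n=1$, every jump is interim.

For one decoder with $K=4$, it was found in [2] that the interim jump disappears under input noise and persists under output noise. Section 3.4.2 of that paper leaves open what happens to other interim transitions. We answer this question.

### 1.2 Results

**Theorem 1 (input noise).** *Fix a decoder and $\eta\in(0,1]$, and measure jumps in the variable $u=\zeta q$.*

*(a) If $\gamma'>\gamma$, the closure of each jump at $\gamma'$, with the point $0$ removed, lies inside a single jump at $\gamma$. In particular, a curve without jumps acquires none when the input noise grows.*

*(b) For all sufficiently large $\gamma$, there is no jump if $n\le2$, and exactly one, of Aha type, if $n\ge3$.*

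A *pattern* in an open interval is a finite, possibly empty, union of bounded open intervals whose closures are disjoint and lie in that interval. Two patterns are *$\tau$-close* if they have equally many components and corresponding endpoints differ by at most $\tau$.

**Theorem 2 (all nested families occur).** *Let $G_1,\dots,G_L$ be patterns in $(0,1)$ with $\overline{G_{l+1}}\subset G_l$. Let $\eta\in(0,1]$ and $\tau>0$, and let $\Gamma\subset(0,\infty)$ be an open interval. There are $\gamma_1<\dots<\gamma_L$ in $\Gamma$ and a decoder with $n=1$ such that, for each $l$, the jumps of $q$ at $(\eta,\gamma_l)$ form a pattern $\tau$-close to $G_l$.*

Thus the jumps at successive input noise levels form a forest under inclusion, and every finite planar forest occurs.

**Theorem 3 (output noise).** *Let $\eta_1,\dots,\eta_L\in(0,1]$ be distinct, let $G_1,\dots,G_L$ be arbitrary patterns in $\mathbb R$, and let $\tau>0$. There are constants $c$, $\gamma_0>0$ and $A_0$ such that the following holds, with jumps measured in the variable $I(q)-c$.*

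*(a) For each $\gamma\in(0,\gamma_0)$ there is a decoder with $n=1$ whose jumps at $(\eta_l,\gamma)$ form a pattern $\tau$-close to $G_l$, for every $l$.*

*(b) For $\gamma=0$ and each $A>A_0$ there is a decoder with $n=1$ for which the same is true of the jumps at loads $\alpha\le A$.*

So output noise can remove all interim transitions in a range of loads and then create any number of new ones, and it can repeat this as often as we like.

In these two constructions the discontinuities of the error may be very small. The last result describes what is possible macroscopically. Write $\epsilon^B(\alpha)=\epsilon(q_-(\alpha))$.

**Theorem 4 (wide machines).** *Let $\gamma=0$ and $\eta\in(0,1]$. A nonincreasing function $e:(0,\infty)\to[0,\frac12]$ is the almost everywhere limit of $a\mapsto\epsilon^B(a\ln K)$, along some sequence of decoders with $K\to\infty$, if and only if*
$$\int_0^\infty e(a)\,da\le\frac1{2\varphi(\eta)} .$$

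### 1.3 Earlier work and overview

The Aha effect of the parity machine was found in [3], and general decoders were treated by the replica method in [1,2]. Replica formulas of this kind have since been proved for single-layer models [4] and, under a technical assumption, for fully connected committees [5]. Proposition 1 is the formula of [2]. We prove it by the adaptive interpolation method of [4,6] to keep the paper self-contained, and claim no novelty for it.

Sequences of transitions are known in networks that acquire different features one after another [7,8]. Here all hidden units are equivalent and there is only one overlap. Our subject is how the transitions of one machine at different noise levels are related, and we know of no earlier classification of this. The idea of realizing prescribed phase coexistence through convexity is familiar from lattice systems [9]. The necessity part of Theorem 4 adapts the comparison of Gibbs error and information gain in [10].

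- Section 2 develops the tools and proves Proposition 1.
- Section 3 treats input noise. Its key observation is that the entropy term $I$ has nonnegative Taylor coefficients in $\rho$, so that a decoder can almost cancel it.
- Section 4 treats output noise, by mixing fast oscillations of different amplitudes.
- Section 5 proves Theorem 4, and Section 6 concludes.

## 2 Basic theory

### 2.1 Derivatives of the energy term

**Lemma 1.** *Let $g:\mathbb R^K\to[-1,1]$ be measurable and not a.e. constant, and put $H(u)=E\varphi(E[g(X_1)\mid X_u])$. Then $H$ is smooth and convex on $[0,1)$, and $H'>0$ on $(0,1)$. For $k\ge1$,*
$$|H^{(k)}(u)|\le C_k(1-u)^{-k},$$
*where $C_k$ depends only on $k$. If $|g|\le\frac12$, then also*
$$|H^{(k)}(u)|\le C_k(1-u)^{-k}\,[H(1)-H(u)].$$

*Proof.* Put $g_x(z)=g(x+\sqrt{1-u}\,z)$ and $m(u,x)=Eg_x(Z)$, with $Z$ standard Gaussian. All spatial derivatives of $m$ are martingales along $X$. Itô's formula gives
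$$H'(u)=\tfrac12E\frac{|\nabla m|^2}{1-m^2}.$$
This is positive for $u>0$. It is nondecreasing because $(a,x)\mapsto|a|^2/(1-x^2)$ is convex.

By iteration, $H^{(k)}$ is the expectation of a fixed linear combination of terms of the following form: $\varphi^{(r)}(m)$ times a complete contraction of $\nabla^{d_1}m,\dots,\nabla^{d_r}m$, where $r\ge2$, $d_i\ge1$ and $\sum d_i=2k$. Every contracted index joins two different factors. By Cauchy–Schwarz, the contraction is therefore bounded by the product of the Hilbert–Schmidt norms. If $\Pi_d$ projects onto the Hermite polynomials of degree $d$, these norms are
$$|\nabla^dm|=\sqrt{d!}\,(1-u)^{-d/2}\|\Pi_dg_x\|_2 .$$

Gaussian hypercontractivity [11] gives $\|\Pi_dg_x\|_2\le(p-1)^{-d/2}\|g_x-m\|_p$ for $1<p\le2$. Moreover $\|g_x-m\|_p\le2(1-|m|)^{1/p}$ and $|\varphi^{(r)}(m)|\le C(1-|m|)^{1-r}$. With $1/p=1-1/(2k)$, the total power of $1-|m|$ is $1-r/(2k)\ge0$. This proves the first bound.

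If $|g|\le\frac12$, then $\varphi^{(r)}(m)$ is bounded and $\prod_i\|\Pi_{d_i}g_x\|_2\le\operatorname{Var}g_x$. Since $\varphi''\ge1$, the mean of this variance is at most $2[H(1)-H(u)]$. ∎

In particular, pointwise convergence of such functions implies locally uniform convergence of all their derivatives on $[0,1)$, even when $K$ varies.

### 2.2 Decoders with many hidden units

For continuous $f:\mathbb R\to[-1,1]$ and a real Brownian motion $W$, put
$$\Phi_f(\rho)=E\,\varphi\big(\eta\,E[f(W_1)\mid W_\rho]\big).$$

**Lemma 2.** *If $f$ is not constant, there are decoders $B_K$, independent of $\eta$, for which $\Psi\to\Phi_f\circ\rho$ in $C^2$ on compact subsets of $[0,1)$, for every $\eta$.*

*Proof.* We use first-order sigma-delta rounding [12]. Put $f_j=f((2j-K)/\sqrt K)$. Choose signs $\beta_0,\dots,\beta_K$ successively so that all partial sums of $f_j-\beta_j$ stay in $[-1,1]$. Let $B_K=\beta_j$ when exactly $j$ hidden units are positive.

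Given $X_u$, the signs $\sigma_k=\operatorname{sgn}X_{1,k}$ are independent. Their conditional means $x_k$ are i.i.d. and symmetric, with $Ex_k^2=\rho(u)$. The conditional law of $S_K=\sum_k\sigma_k$ is unimodal. Summation by parts shows that $m_u$ differs from $E[f(S_K/\sqrt K)\mid X_u]$ by at most twice the largest atom of this law.

The conditional variance of $S_K/\sqrt K$ tends to $1-\rho(u)>0$, and its conditional mean tends in law to $W_{\rho(u)}$. By the Berry–Esseen theorem, $m_u$ tends in law to $E[f(W_1)\mid W_{\rho(u)}]$. Lemma 1 gives the convergence of derivatives. ∎

### 2.3 Counting jumps

Regard $\psi(q)=\Psi(\zeta q)$ as a function of $s=I(q)$. The maximizers of $F_\alpha$ are the contact points of its upper supporting line of slope $1/\alpha$. For any function, we call the open interval between the extreme contact points of such a line a jump, if it is nonempty. Differentiation gives
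$$\frac{d^2\psi}{ds^2}=-\frac{4(1-q)}{q^3}\,\mathcal L\psi,\qquad \mathcal L\psi:=\psi'(q)-q(1-q)\psi''(q).\tag{1}$$

A *core* $C$ of a pattern $G$ consists of one nondegenerate compact interval in each component. Let $T$ be a compact interval with $\overline G$ in its interior. A continuous function $U$ on $T$ is a *model* for $(G,C)$ if

- it is strictly concave on each component of $T\setminus C$, and
- its least concave majorant exceeds it exactly on $G$.

**Lemma 3.** *For a model $U$ and $\tau>0$ there is $\tau'>0$ with the following property. Let $\tilde U$ be continuous on an interval $\tilde T\supset T$ and strictly concave on each component of $\tilde T\setminus C$. Suppose that a positive multiple of $\tilde U$, plus an affine function, is within $\tau'$ of $U$ on $T$. Then the jumps of $\tilde U$ form a pattern $\tau$-close to $G$.*

*Proof.* It suffices to treat a sequence $\tilde U\to U$ uniformly on $T$. Each component of $C$ lies strictly below a chord of $U$. So eventually $\tilde U$ has no contact point in $C$.

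Let $O_0,\dots,O_r$ be the components of $\tilde T\setminus C$. A supporting line touches each of them at most once. Choose $c_i\in O_i\setminus\overline G$ in the interior of $T$. A supporting line of $U$ at $c_i$, of slope $\kappa_i$, touches $U$ only at $c_i$. Hence the maximizer of $\tilde U(s)-\kappa_is$ on $T$ tends to $c_i$. By concavity on $O_0$ and $O_r$, it is also the maximizer on $\tilde T$.

Contact points move monotonically with the slope. So exactly one slope in $(\kappa_i,\kappa_{i-1})$ has contact in both $O_{i-1}$ and $O_i$, and there are no other jumps. Any limit of these two contact points is a pair of contact points of $U$ on one line, separated by the $i$-th component of $C$. The only such pair consists of the ends of the $i$-th component of $G$. ∎

### 2.4 Free energy and error probability: proof of Proposition 1

Let the number of examples be Poisson with mean $\alpha N$. Give the student the additional observation $y=\sqrt h\,w^t+z$, where $w^t$ is the teacher and $z$ is standard Gaussian. Let $b(w,\xi)$ be the output averaged over the input noise. Put
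$$Z=\int\prod_\mu\big(1+\eta\sigma^\mu b(w,\xi^\mu)\big)\,e^{\sqrt h\,y\cdot w-hN/2}\,dw,\qquad \mathcal F_N(\alpha,h)=\frac1NE\ln Z,$$
where $\sigma^\mu$ are the labels and $dw$ is the prior.

Write $\langle\cdot\rangle$ for the posterior mean and $Q=E|\langle w\rangle|^2/N$. Differentiating the Poisson weights, and using the I-MMSE relation [13] and Gaussian integration by parts, we get
$$\partial_\alpha\mathcal F_N=E\varphi(\eta\langle b\rangle),\qquad \partial_h\mathcal F_N=Q/2,\qquad \partial_hQ=N^{-1}E\operatorname{tr}\operatorname{Cov}(w)^2 .$$
Here $b$ is evaluated at a new input. By Jensen's inequality, the first two quantities are nondecreasing in $\alpha$ and $h$. Laplace's method gives
$$\mathcal F_N(0,h)\to\tfrac12[h-\ln(1+h)]=\max_q\,[hq/2-I(q)].\tag{2}$$
Below, $(\alpha,h)$ ranges over a bounded set.

*Step 1: $E|\ln Z-E\ln Z|=o(N)$.* Suppose first that $\eta,\zeta<1$. One example changes $\ln Z$ by a bounded amount, and the squared gradient in $z$ is at most $hN$. The Poisson and Gaussian Poincaré inequalities give variance $O(N)$ conditionally on $w^t$.

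Moving $w^t$ by a distance $d$ changes each label, under the natural coupling, with probability $O(d/\sqrt N)$. It changes the exponent by at most $hd\sqrt N$. So $E[\ln Z\mid w^t]$ is $O(\sqrt N)$-Lipschitz, and it has variance $O(N)$ by the spherical Poincaré inequality.

If $\eta=1$ or $\zeta=1$, couple the labels $\sigma$ with labels $\sigma'$ at nearby noise levels. Conditionally on the inputs and $y$,
$$|\ln P(\sigma)-\ln P(\sigma')|\le-\ln P(\sigma\mid\sigma')-\ln P(\sigma'\mid\sigma).$$
Hence $E|\ln Z-\ln Z'|/N$ is at most $2\alpha$ times the binary entropy of the probability that one pair of labels disagrees. For large $N$ this is arbitrarily small, by the central limit theorem. Step 1 also holds if one block is observed a second time through Gaussian noise.

*Step 2: the overlaps concentrate.* For posterior samples $w^1,w^2$, put $R_k=w_k^1\cdot w_k^2/M$ and $\hat q_k=|\langle w_k\rangle|^2/M$. Permutation symmetry gives $E\hat q_k=Q$. Expanding the square gives
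$$E\langle(R_k-\hat q_k)^2\rangle\le3K(\partial_hQ/N)^{1/2},$$
and the integral of this bound over $h$ tends to zero.

Let $Z^+$ include an extra observation of block $k$ with strength $\delta$, and put
$$\Xi=\frac2{\delta M}E[\ln Z^+-\ln Z\mid\text{original data}].$$
The I-MMSE relation gives $\Xi\ge\hat q_k$ and $E\Xi\le Q(\alpha,h+\delta)$. By Step 1,
$$E|\hat q_k-Q|\le2[Q(\alpha,h+\delta)-Q(\alpha,h)]+o(1).$$
Integrating over $h$ and letting $\delta\to0$ shows that $E\langle|R_k-Q|\rangle\to0$ in $L^1(d\alpha\,dh)$.

Posterior samples are marginally uniform, so their largest coordinate is $o(\sqrt M)$ in probability. Their fields on a new input are therefore asymptotically Gaussian, with the overlaps as covariances. It follows that $E\langle b\rangle^j-Em_{\zeta Q}^j\to0$ in $L^1(d\alpha\,dh)$ for each $j$. Polynomial approximation of $\varphi$ gives
$$\mathcal E_N:=\partial_\alpha\mathcal F_N-\psi(Q)\to0\quad\text{in }L^1(d\alpha\,dh).$$

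*Step 3: interpolation.* Let $\zeta<1$, so that $\psi$ is smooth and convex on $[0,1]$. Along a path $(\alpha-a,h(a))$ with $h(0)=h$ and $h'=2r(a)$,
$$\mathcal F_N(\alpha,h)=\mathcal F_N(0,h(\alpha))+\int_0^\alpha[\psi(Q)-rQ+\mathcal E_N]\,da .$$
We make two choices of $r$.

- If $r\equiv\psi'(q)$, then $\psi(Q)-rQ\ge\psi(q)-rq$.
- If the path solves $r=\psi'(Q)$, the reverse inequality holds for every $q$. We use it with the maximizer in (2) at $h(\alpha)$.

In both cases $\partial h(a)/\partial h\ge1$. So the term $\mathcal E_N$ disappears on averaging the starting point $h$ over a short interval. With (2), we obtain
$$\mathcal F_N(\alpha,h)\to\max_q\,[hq/2+F_\alpha(q)].\tag{3}$$
The coupling in Step 1 extends (3) to $\zeta=1$.

*Step 4: removing the observation.* Let $q$ be the unique maximizer of $F_\alpha$. Since $\mathcal F_N$ is convex in each variable, (3) gives $\partial_\alpha\mathcal F_N(\alpha,0)\to\psi(q)$. With Step 2, it also gives points $(\alpha_N,h_N)\to(\alpha,0)$, with $\alpha_N\ge\alpha$, along which $\partial_\alpha\mathcal F_N\to\psi(q)$ and all $R_k\to q$ in probability. The data at these points refine those at $(\alpha,0)$, and $\varphi''\ge1$. Hence $E\langle b\rangle^2$ has the same limit in both cases.

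Expand $\sum_S\hat B(S)^2\prod_{k\in S}\rho(R_k)=\sum_js_jR^j$ over multi-indices $j$. Then $s_j\ge0$ and $\sum s_j=1$, and
$$E\langle b\rangle^2=\sum_js_j\zeta^{|j|}E\langle R^j\rangle+o(1),\qquad 1-2\epsilon_N=\sum_js_jE\langle R^j\rangle+o(1).$$
Each $E\langle R^j\rangle$ is the mean squared norm of a posterior mean, so it is nondecreasing under added data. Its upper limit at $(\alpha,0)$ is therefore at most $q^{|j|}$. The first identity forces convergence to $q^{|j|}$ whenever $s_j>0$, and the second then gives $\epsilon_N\to\epsilon(q)$.

Finally, $\epsilon_N$ is monotone in the number of examples, and $q_\pm$ are continuous at $\alpha$. Comparison with nearby loads removes the Poisson randomization. ∎

## 3 Results for input noise

### 3.1 Jumps shrink and split: proof of Theorem 1(a)

Put $I_\zeta(u)=I(u/\zeta)$, so that
$$I_\zeta'(u)=\frac{u}{2\zeta(\zeta-u)}.$$
For $\zeta'<\zeta$, the ratio $r(u)=I'_{\zeta'}(u)/I'_\zeta(u)$ is strictly increasing on $(0,\zeta')$.

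Suppose that $u_0\in(0,\zeta')$ maximizes $\alpha\Psi-I_\zeta$, and put $r_0=r(u_0)$. Then
$$r_0\alpha\Psi-I_{\zeta'}=r_0(\alpha\Psi-I_\zeta)+(r_0I_\zeta-I_{\zeta'}).$$
The last term has its unique maximum at $u_0$. So at level $\zeta'$, the point $u_0$ is the unique maximizer for the load $r_0\alpha$. By stationarity it is a maximizer for no other load. Since maximizers are ordered, $u_0$ lies in the closure of no jump at level $\zeta'$.

Thus the closure of a jump at $\zeta'$, minus $0$, is a connected set containing no maximizer at level $\zeta$. It therefore lies in a single jump at that level. ∎

### 3.2 The large-noise limit: proof of Theorem 1(b)

Since $|m_0|<1$, the difference $\Psi(u)-\Psi(0)$ is bounded above and below by constant multiples of $\operatorname{Var}m_u$, which has exact order $u^n$. By Lemma 1, $\Psi'(u)=u^{n-1}g(u)$ with $g$ smooth and positive near $0$.

The derivative of $\alpha\Psi-I_\zeta$ has the sign of $\alpha-a(u)$, where $a=I'_\zeta/\Psi'$. We have
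$$(\ln a)'=\frac{2-n}u+\frac1{\zeta-u}-(\ln g)',\qquad(\ln a)''=\frac{n-2}{u^2}+\frac1{(\zeta-u)^2}-(\ln g)''.$$

Let $\zeta$ be small. If $n\le2$, then $a$ is strictly increasing, and the maximizer is always unique.

If $n\ge3$, then $\ln a$ is strictly convex and tends to infinity at both ends of $(0,\zeta)$. For each load there is then at most one positive local maximizer. So every jump begins at $0$, and there is at most one. Small positive $u$, where $a'<0$, are never maximizers, so there is exactly one. ∎

### 3.3 The entropy term has positive coefficients

**Lemma 4.** *Let $0<\zeta_0<1$ and $\theta_0=\arcsin\zeta_0$. For $|\theta|<\theta_0$,*
$$I(\sin\theta/\zeta_0)=\sum_{d\ge2}c_d\theta^d\qquad\text{with all }c_d>0.$$

*Proof.* The terms of degree $0$ and $1$ vanish because $I(q)=O(q^2)$. The entire function $1-\sin\theta/\zeta_0$ has order one, and its zeros are real and simple. They come in pairs $z$ and $-(z+\pi)$ with $z>0$, and the least positive zero is $\theta_0<\pi/2$.

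By Hadamard's factorization, for $d\ge2$ the coefficient of $\theta^d$ in $-\ln(1-\sin\theta/\zeta_0)$ is
$$\frac1d\sum_{z>0}\big[z^{-d}+(-1)^d(z+\pi)^{-d}\big]\ge\frac{1-3^{-d}}{d\,\theta_0^d}.$$
The term $-\sin\theta/\zeta_0$ contributes negatively only for $d=5,9,\dots$, and then by $1/(\zeta_0d!)$. For these $d$,
$$\theta_0^d/\zeta_0\le(\pi/2)^d<(1-3^{-d})(d-1)!\,.\qquad∎$$

### 3.4 Every nested family occurs: proof of Theorem 2

We identify $q$ with $s=I(q)$. The function $J=qI'(q)$ is strictly convex in $s$, since $dJ/ds=1+1/(1-q)$. Equivalently,
$$\mathcal LJ=-\frac{q^2}{2(1-q)^2}.$$

*Step 1: one function for all the patterns.* In this step derivatives are taken in $s$. Strict nesting allows us to choose a continuous, piecewise linear $Y\ge0$, compactly supported in $(0,\infty)$, with $\{Y>l\}=G_l$ for $l=1,\dots,L$. We arrange that $Y=l$ only at the endpoints of $G_l$, and that $Y$ is linear with nonzero slope near them. Let $T\subset(0,\infty)$ be a compact interval with the support of $Y$ in its interior.

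Let $J_t$ be the convex function obtained by replacing $J$ with its chord on each component of $\{Y>t\}$. Define
$$V_0=-\int_0^\infty(J_t-J)\,dt .$$
Then
$$U_l:=V_0-lJ=-\int_0^lJ_t\,dt-\int_l^\infty(J_t-J)\,dt .$$
The first term is concave, and it is affine on each component of $G_l$. The second is negative on $G_l$ and zero elsewhere. So the first term is the least concave majorant of $U_l$, and it exceeds $U_l$ exactly on $G_l$.

As distributions,
$$U_l''=(Y-l)J''-\nu,$$
where $\nu\ge0$ is the integral over $t$ of the atoms of $J_t''$. Near an endpoint of $G_l$, one such atom moves with constant speed in $t$ and has mass bounded below. So there $\nu$ dominates a positive multiple of Lebesgue measure.

Consequently there is a core $C_l$ such that $U_l''$ is bounded above by a negative constant near $T\setminus\operatorname{int}C_l$. Thus $U_l$ is a model for $(G_l,C_l)$.

*Step 2: polynomial approximation.* Mollifying $V_0$ in $s$ gives a smooth $V_1$, supported in $T$ and arbitrarily close to $V_0$, with $\mathcal L(V_1-lJ)\ge0$ on $[0,1)\setminus\operatorname{int}C_l$.

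Fix $\zeta_0<1$ corresponding to a point of $\Gamma$, and a small $\kappa>0$. Approximate $V_1+\kappa q$ in $C^2[0,1]$ by a polynomial $V$ in the variable $\rho(\zeta_0q)$. Since $\mathcal L(\kappa q)=\kappa$, we can arrange that $V'(0)>0$, that $V$ is as close to $V_0$ as Lemma 3 requires, and that
$$\mathcal LV+\frac{lq^2}{2(1-q)^2}>0\qquad\text{on }[0,1)\setminus\operatorname{int}C_l .\tag{4}$$

*Step 3: a target energy term.* For small $\delta>0$, put
$$\Psi^*(u)=I(u/\zeta_0)+\delta V(u/\zeta_0),\qquad\lambda_l=1-\delta l,\qquad\zeta_l=\lambda_l\zeta_0 .$$
The corresponding noise levels $\gamma_l$ increase with $l$ and lie in $\Gamma$. For $\psi_l(q)=\Psi^*(\zeta_lq)$, direct calculation gives
$$\delta^{-1}\mathcal L\psi_l=\frac{l\lambda_l^2q^2}{2(1-\lambda_lq)^2}+\mathcal L[V(\lambda_l\,\cdot)].$$
As $\delta\to0$, the last term tends to $\mathcal LV$ uniformly on $[0,1]$. The first term on the right converges locally uniformly on $[0,1)$ and is large near $q=1$. By (4), for small $\delta$,
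$$\mathcal L\psi_l>0\qquad\text{on }[0,1]\setminus\operatorname{int}C_l .\tag{5}$$
Also $\delta^{-1}(\psi_l-s)\to V-lJ$ uniformly on $T$.

Hence, for a fixed small $\delta$, Lemma 3 applies to every function sufficiently close to $\psi_l$ in $C^2[0,1]$. By Lemma 4, and because $V$ is a polynomial with $V'(0)>0$, we may also assume that
$$\Psi^*(u)-\Psi^*(0)=\sum_{d\ge1}a_d\,\rho(u)^d\quad(0\le u<\zeta_0),\qquad\text{with all }a_d>0 .$$

*Step 4: the decoder.* Let $H_d$ be the orthonormal Hermite polynomials, and put $P=\sum_{d=1}^{D}\sqrt{a_d}\,H_d$. Let $f$ be $tP$ clipped to $[-\frac12,\frac12]$. Since $|\varphi(x)-x^2/2|\le x^4$, as $t\to0$ we have
$$\frac{2\,\Phi_f(\rho)}{\eta^2t^2}\to E\big(E[P(W_1)\mid W_\rho]\big)^2=\sum_{d=1}^Da_d\rho^d .$$
The second bound of Lemma 1 makes this convergence $C^2$ on compact subsets of $[0,1)$.

Choose $D$ large, then $t$ small, and then $K$ large in Lemma 2. A positive multiple of the resulting $\Psi$ is as close as we wish to $\Psi^*-\Psi^*(0)$ in $C^2[0,\zeta_1]$. In particular $\Psi'(0)>0$, so $n=1$. Equations (1) and (5) and Lemma 3 complete the proof. ∎

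## 4 Results for output noise

We now prove Theorem 3. For a function $f$ as in Lemma 2, at noise level $\eta_l$, write
$$D_l^f(v)=\Phi_f(1)-\Phi_f(1-v),\qquad \Lambda D=(vD')'.$$

### 4.1 A background without transitions

Let $\Psi=\Phi_f\circ\rho$ and $v=1-\rho(u)$, with $0\le u<1$. We claim that
$$\Lambda D^f_l(v)>0\quad\Longrightarrow\quad u(1-u/\zeta)\Psi''(u)<\Psi'(u)\ \text{ for all }\zeta\in(0,1].\tag{6}$$
The conclusion says that $\mathcal L\psi>0$ at $q=u/\zeta$.

Indeed, $D=D_l^f$ is concave, so the hypothesis gives $D'>0$ and $-D''/D'<1/v$. With $\vartheta=\arccos u$, the chain rule yields
$$0\le\frac{\Psi''}{\Psi'}<\frac u{1-u^2}+\frac1{\vartheta\sin\vartheta}\le\frac1{1-u},$$
and (6) follows.

Take $f_0(z)=\kappa\sin z$. Its conditional mean is $\kappa e^{-(1-\rho)/2}\sin W_\rho$. Expanding $\varphi$ shows that $\Phi_{f_0}$ is smooth on $[0,1]$, and that
$$\kappa^{-2}\Phi_{f_0}\to\frac{\eta^2}{2e}\sinh\rho\qquad\text{in }C^2[0,1]\text{ as }\kappa\to0.$$
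Since $\cosh(1-v)-v\sinh(1-v)>0$, we can fix $\kappa\le\frac12$ so that $\Lambda D_l^{f_0}>0$ on $[0,1]$ for all $l$. Put $c_l=(D_l^{f_0})'(0)>0$.

### 4.2 Mixing waves separates the noise levels

The average of $\varphi(b\cos t)$ over a period is $\sum_{j\ge1}e_jb^{2j}$, with all $e_j>0$. For $0<b\le\frac12$, put
$$\Delta(b,x)=\sum_je_jb^{2j}(1-e^{-2jx}),\qquad\Theta(b,x)=\int_0^x\Delta(b,t)\,\frac{dt}t .$$
With $\Lambda$ acting on the variable $x$,
$$\Lambda[\Theta(b,\omega x)]=\omega\sum_j2je_jb^{2j}e^{-2j\omega x}>0.\tag{7}$$
Let $C_0$ be the space of continuous functions on $[0,\infty)$ that vanish at infinity, with the supremum norm.

**Lemma 5.** *The vectors $\big(\Lambda[\Theta(\eta_la,\omega x)]\big)_{l\le L}$, with $0<a\le\frac12$ and $\omega>0$, span a dense subspace of $C_0^L$.*

*Proof.* By (7), each vector is a norm-convergent power series in $a$. So its coefficients lie in the closed span. After rescaling $\omega$, the closed span contains $(\eta_l^{2j})_{l\le L}\,e^{-\omega x}$ for all $j\ge1$ and $\omega>0$. The vectors $(\eta_l^{2j})_l$ span $\mathbb R^L$, by the Vandermonde determinant. The exponentials span a dense subspace of $C_0$, by the Stone–Weierstrass theorem. ∎

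Let $T$ be a compact interval with all $\overline{G_l}$ in its interior. Choose $U_l\in C^2(\mathbb R)$ with compactly supported second derivative, as follows.

- On each component of $G_l$, the function $U_l''$ is symmetric about the midpoint and has integral zero. It is positive exactly in the interior of a central compact subinterval. These subintervals form a core $C_l'$.
- Off $C_l'$, we have $U_l''\le0$, with strict inequality on $T$.

The ends of each component of $G_l$ then have a common tangent, which lies strictly above $U_l$ between them. Fix a core $C_l$ with $C_l'$ in its interior. Then $U_l$ is a model for $(G_l,C_l)$. Put
$$g_l(x)=\Lambda[-U_l(-\ln x)]=-U_l''(-\ln x)/x\ \in C_0 .$$

Let $\delta>0$. Lemma 5 gives a finite sum $\sum_i\nu_i\Theta(\eta_la_i,\omega_ix)$ whose image under $\Lambda$ is within $\delta c_l/3$ of $g_l$, for every $l$. The weights $\nu_i$ may be negative. To repair this, add
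$$\sum_i|\nu_i|\,\Theta(\eta_la_i,\omega_*x),\qquad\omega_*\ge\max_i\omega_i .$$
By (7), the image of this addition under $\Lambda$ is positive everywhere. For large $\omega_*$ it is at most $\delta$ when $-\ln x\in T$. The total is now a nonnegative mixture,
$$\sum_i\int_0^{\omega_*}\Delta(\eta_la_i,\omega x)\,\big(|\nu_i|+\nu_i1_{\omega\le\omega_i}\big)\frac{d\omega}\omega .$$

We have $\Lambda[\Delta(b,\omega x)]=\omega(\Lambda\Delta)(b,\omega x)$ and $(\Lambda\Delta)(b,\cdot)\in C_0$. We may therefore discard small $\omega$ and replace the rest of the integral by a Riemann sum, changing the image under $\Lambda$ by at most $\delta c_l/3$ uniformly.

After dividing by $\delta$ and relabelling, we obtain finite sums
$$P_l(x)=\sum_i\mu_i\,\Delta(\eta_la_i,\omega_ix),\qquad\mu_i>0,$$
whose parameters $\mu_i,a_i,\omega_i$ do not depend on $l$. They satisfy
$$c_l+\Lambda P_l(x)\ge c_l/3\qquad\text{whenever }-\ln x\notin C_l'.\tag{8}$$
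Moreover $\delta(c_l+\Lambda P_l)=g_l+O(\delta)$ when $-\ln x\in T$. Integrating twice gives
$$-\delta\,[c_le^{-s}+P_l(e^{-s})]=U_l(s)+\text{(affine function)}+O(\delta)\qquad(s\in T).\tag{9}$$
Fix $\delta$ so that this error is less than half the tolerance of Lemma 3.

### 4.3 Inserting the waves into one function

Let $\Omega$ be large. Choose $z_\Omega>0$ at which the standard normal density equals $\Omega^{-3/4}$. Starting at $z_\Omega$, place consecutive intervals of lengths $\mu_i\Omega^{-1/4}$. On the $i$-th interval, set
$$f(z)=a_i\cos\big(\sqrt{2\omega_i\Omega}\,z\big),$$
and elsewhere set $f=f_0$. Within distance $\Omega^{-1/2}$ of each junction, interpolate linearly. Then $|f|\le\frac12$, and $f$ has Lipschitz constant $O(\sqrt\Omega)$.

**Lemma 6.** *As $\Omega\to\infty$, uniformly in $0<v\le1$,*
$$D_l^f(v)=D_l^{f_0}(v)+\Omega^{-1}P_l(\Omega v)+o(v),$$
$$\Lambda D_l^f(v)=\Lambda D_l^{f_0}(v)+(\Lambda P_l)(\Omega v)+o(1).$$

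*Proof.* Fix a large $x_0$. We have $E|f-f_0|(W_1)=O(1/\Omega)$, and $\varphi$ is Lipschitz on $[-\frac12,\frac12]$. So $D_l^f-D_l^{f_0}$ and $\Omega^{-1}P_l$ are both $O(1/\Omega)$. For $v\ge x_0/\Omega$, this is $O(v/x_0)$.

For $v\le x_0/\Omega$, write $D_l^f(v)=E\,d_f(W_{1-v})$, where
$$d_f(z)=E\varphi\big(\eta_lf(z+\sqrt vZ)\big)-\varphi\big(\eta_lEf(z+\sqrt vZ)\big).$$
The Lipschitz bounds give $d_f=O(\Omega v)$ and $d_{f_0}=O(v)$. Within distance $O(\Omega^{-1/4})$ of $z_\Omega$, the density of $W_{1-v}$ is $(1+o(1))\Omega^{-3/4}$. We now account for all contributions.

- Points within $\Omega^{-1/3}$ of a junction contribute $O(\Omega^{-1/12}v)$.
- At any other point, we may replace $f$ by the pure wave, or by $f_0$, with which it agrees locally. The error is $O(\exp(-\Omega^{-2/3}/8v))=o(v)$.
- For the $i$-th pure wave, $d_f$ has period $O(\Omega^{-1/2})$ and mean $\Delta(\eta_la_i,\omega_i\Omega v)$. So the $i$-th interval contributes $\mu_i\Omega^{-1}\Delta(\eta_la_i,\omega_i\Omega v)+o(v)$.
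- Omitting the modified region from the integral of $d_{f_0}$ costs $O(v/\Omega)$.

Letting $x_0\to\infty$ proves the first formula.

In particular $D_l^f(v)=O(v)$. By the second bound of Lemma 1 and the explicit form of $P_l$, the remainder $R$ in the first formula satisfies $|R'''(v)|\le C/v^2$. Interpolating on $[v/2,v]$ between this bound and $R=o(v)$ gives $R'=o(1)$ and $vR''=o(1)$. This proves the second formula. ∎

### 4.4 Completion of the proof of Theorem 3

By Lemma 6, $\Lambda D_l^f(v)$ equals $c_l+(\Lambda P_l)(\Omega v)+o(1)$ for $v\le\Omega^{-1/2}$, and $\Lambda D_l^{f_0}(v)+o(1)$ for $v\ge\Omega^{-1/2}$. With (8), for large $\Omega$,
$$\Lambda D_l^f(v)>0\qquad\text{whenever }-\ln(\Omega v)\notin C_l'.\tag{10}$$

As $v=1-\rho(u)\to0$, we have $I(u)=-\ln v+c_*+o(1)$ for an absolute constant $c_*$. Put $c=c_*+\ln\Omega$ and $s=I(u)-c$. On bounded sets of $s$, we then have $s=-\ln(\Omega v)+o(1)$. On $T$, Lemma 6 gives
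$$\Omega\,[\Phi_f(\rho(u))-\Phi_f(1)]=-c_le^{-s}-P_l(e^{-s})+o(1).$$

Fix $\Omega$ large. By (9), the function $\Phi_f\circ\rho$ meets the closeness requirement of Lemma 3. By (6) and (10), it satisfies $\mathcal L\psi>0$ whenever $s\notin\operatorname{int}C_l$. Both statements remain true with $s=I(u/\zeta)-c$, for all $\zeta$ sufficiently close to $1$. This defines $\gamma_0$.

*(a)* Fix such a $\zeta<1$. By Lemma 2, one decoder approximates $\Phi_f\circ\rho$ in $C^2[0,\zeta]$ at all $L$ noise levels. The inequality $\mathcal L\psi>0$ persists on the compact set of $q\in[0,1]$ outside $\operatorname{int}C_l$. At $q=0$ it gives $n=1$. Lemma 3 gives the patterns.

*(b)* At loads $\alpha\le A$, every maximizer satisfies $I(q)\le A\ln2$. Apply the same argument, with $\zeta=1$, on the compact interval $\{I(q)\le A\}$. The loads of the resulting jumps are values of $I'/\Psi'$ at points of $T$. For large $K$ they are bounded independently of $A$. Take $A_0$ above this bound, and large enough that the interval contains $T$. ∎

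## 5 Which learning curves can a wide machine have?

We prove Theorem 4. The power series of $\varphi$ gives $\varphi(\eta x)\le x^2\varphi(\eta)$, and hence
$$\Psi(q)\le\varphi(\eta)\,Em_q^2=\varphi(\eta)\,[1-2\epsilon(q)].\tag{11}$$

### 5.1 The area bound

The function $\max_qF_\alpha(q)$ vanishes at $\alpha=0$ and has derivative $\Psi(q_-(\alpha))$ almost everywhere. By (11), for every $q$,
$$2\varphi(\eta)\int_0^A\epsilon^B(\alpha)\,d\alpha\le I(q)+A\,[\varphi(\eta)-\Psi(q)].$$
Take $1-q=(K\ln K)^{-2}$. Then $I(q)=(1+o(1))\ln K$. Also $\epsilon(q)\le K(1-\rho(q))/2\to0$, so $\Psi(q)\to\varphi(\eta)$ uniformly in $B$. Put $A=a\ln K$, divide by $\ln K$, and let first $K$ and then $a$ tend to infinity. This proves necessity.

### 5.2 Every admissible curve occurs

By approximation and a diagonal argument, it suffices to treat staircases
$$e(a)=\tfrac12\sum_{j=1}^r\mu_j1_{a<a_j},\qquad 0<a_1<\dots<a_r,\quad\mu_j>0,\quad\mu_0:=1-\sum_{j\ge1}\mu_j\ge0,$$
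that satisfy the area bound strictly. Put $t_0=0$ and $t_j=\varphi(\eta)\sum_{1\le i\le j}\mu_ia_i$. Then $t_r<1$.

Choose disjoint intervals $Z_j$ of Gaussian measure $\mu_j$, and put $\ell_j=2\lceil K^{(1-t_j)/2}\rceil$. With $S_K=\sum_k\sigma_k$, define
$$B=(-1)^{\lfloor S_K/\ell_j\rfloor}\quad\text{if }S_K/\sqrt K\in Z_j,\qquad B=1\quad\text{otherwise}.$$

Fix $t\in(0,1)$ different from all $t_j$, and choose $q$ with $1-\rho(q)=K^{-t}$. Then $I(q)=(t+o(1))\ln K$. Given $X_q$, the variance of $S_K$ is $(1+o(1))K^{1-t}$ in probability. So $X_q$ asymptotically determines which $Z_j$, if any, contains $S_K/\sqrt K$. Inside $Z_j$ there are two cases.

- If $t>t_j$, the conditional spread is $o(\ell_j)$. By the local limit theorem, $S_K$ lies within $o(\ell_j)$ of a sign change with probability $o(1)$. So $|m_q|\to1$.
- If $t<t_j$, summation by parts as in Lemma 2 gives $|m_q|=O(\ell_jK^{-(1-t)/2})+o(1)\to0$.

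Therefore, with $\bar\mu(t)=\sum_{j\ge0:\,t_j\le t}\mu_j$,
$$Em_q^2\to\bar\mu(t),\qquad\Psi(q)\to\varphi(\eta)\,\bar\mu(t).$$

Let $a_j<a<a_{j+1}$, where $a_0=0$ and $a_{r+1}=\infty$. The function $a\varphi(\eta)\bar\mu(t)-t$ has its unique maximum over $t\ge0$ at $t_j$. Since $\Psi$ is monotone, the maximizers $q$ of $F_{a\ln K}$ satisfy
$$I(q)/\ln K\to t_j,\qquad \Psi(q)\to\varphi(\eta)\bar\mu(t_j).$$
At these maximizers, (11) bounds $Em_q^2$ below by $\bar\mu(t_j)-o(1)$. Monotonicity in $q$ bounds it above by $\bar\mu(t_j)+o(1)$. Hence $\epsilon^B(a\ln K)\to\frac12[1-\bar\mu(t_j)]=e(a)$. ∎

## 6 Conclusions

The disappearance of interim transitions under strong input noise, observed in [2] for one machine, holds for every decoder. Jumps shrink and split as this noise grows, and for finite patterns of interim jumps, nesting is the only combinatorial restriction. The persistence of interim transitions under output noise does not extend to general decoders: the patterns at finitely many output noise levels can be chosen independently, in the sense of Theorem 3.

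The constructions leave three points open.

- They give no useful bound on the number of hidden units.
- In Theorem 2 the noise levels are chosen by the construction and lie close together.
- In Theorem 3(b) we do not control the jumps beyond the load $A$, where the student can begin to resolve the rounding used in Lemma 2.
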